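\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\pout}{p_{\mathsf{out}}}
\newcommand{\pdata}{p_{\mathsf{data}}}
\newcommand{\ii}{\mathrm{i}}

\title{The Limits of Coefficient Design in Score-Based Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each step of the Denoising Diffusion Probabilistic Model (DDPM) is specified by three scalars: a noise level, a score coefficient and a noise variance. Choosing them well is known to remove the ambient dimension from the sampling error. We ask whether it can also improve the dependence on the number of steps $T$. We first prove that the exponent cannot be improved. There is a strongly log-concave target on a $k$-dimensional subspace on which every design with score coefficients in $[0,1]$ has total variation error at least $\min\{1,\sqrt{k}/T\}$, up to logarithmic factors. The schedule and the variances are arbitrary, the scores are exact, and the design may be tuned to the target. We then show that the $1/T$ term can nevertheless be cancelled: one explicit design, which uses no information about the data, has error $O(1/(T\sqrt{\log T}))$ on every compactly supported target, for a fixed final noise level. On a fixed class of smooth targets, the best achievable error is both $o(1/T)$ and at least $T^{-1-o(1)}$.
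\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Score-based diffusion models generate a sample by applying a sequence of denoising updates to Gaussian noise \citep{ho,songsde}. Every update costs one evaluation of a large network, whereas the scalar coefficients of the update can be changed for free. Much effort has therefore gone into choosing them \citep{ddim,bao,karras,sabour}. This paper studies how much can be gained in this way.

\subsection{Coefficient design}

In the notation of \citet{ly}, the DDPM sampler is
\begin{equation}\label{eq:ddpm}
Y_{t-1}=\frac{1}{\sqrt{\alpha_t}}\big(Y_t+\eta_t s_t(Y_t)+\sigma_t Z_t\big),\qquad Y_T\sim\N(0,I_d),
\end{equation}
where $s_t$ is the score of the forward process at step $t$ and the $Z_t$ are independent standard Gaussian vectors. Write $\overline\alpha_t=\prod_{i\le t}\alpha_i$. Li and Yan showed that the choice
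\[
\eta_t^\star=1-\alpha_t,\qquad \sigma_t^{\star2}=\frac{(1-\alpha_t)(\alpha_t-\overline\alpha_t)}{1-\overline\alpha_t}
\]
makes the error depend on an intrinsic dimension $k$ in place of $d$. They also showed that deviating from it makes the Kullback--Leibler (KL) error of a single step proportional to $d$. Their total variation rate $k^2/\sqrt T$ has since been improved to $k/T$, up to logarithms \citep{ly2,liang}.

Since the coefficients have such a strong effect on the dimension dependence, it is natural to ask about the other parameter.
\begin{quote}
\emph{If all the scalars $(\alpha_t,\eta_t,\sigma_t)_{t\le T}$ are optimized jointly, can the sampler \eqref{eq:ddpm} converge faster than $1/T$?}
\end{quote}
There is a precedent in optimization, where gradient descent is polynomially accelerated by an irregular step size schedule alone \citep{silver}. In \eqref{eq:ddpm} there are about $3T$ free parameters, and an error made in one step might be undone much later.

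\subsection{What existing results leave open}

The lower bounds of \citet{ly} and \citet{liang} concern one step at a time, so they cannot exclude such cancellation. Indeed, \citet{cai} recently proved that many designs with large one-step error still attain the rate $k/T$, once the noise level of the output is adjusted.

The closest result on the output itself is due to \citet[Theorem 2]{jiao}. For the target $\N(0,\lambda I_d)$ with $\lambda\ge2$, they prove a KL lower bound of order $d/T^2$. It assumes $\eta_t=1-\alpha_t$, one of three standard formulas for $\sigma_t$, and a standard type of schedule, and they leave arbitrary schedules open. Their target cannot give a bound for all designs, because tuned coefficients sample it exactly. \citet{hurault} also analyze the discretization error on Gaussian data.

Lower bounds for general algorithms do not settle the question either. The $\widetilde\Omega(\sqrt d)$ query bound of \citet{xun} concerns constant accuracy and inexact scores. Samplers with a more elaborate update reach accuracy $\varepsilon$ in a number of steps polylogarithmic in $1/\varepsilon$ \citep{ccdr}. Any obstruction must therefore come from the form of \eqref{eq:ddpm}.

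Numerical analysis has order barriers of this kind, such as the one for splitting methods with positive coefficients \citep{sheng,suzuki}. These follow from the local order conditions of a fixed scheme that is repeated with shrinking step size. Here the entire design may change with $T$, and we will see that this difference matters.

\subsection{Our contributions}

We determine the best exponent of $T$ that coefficient design can achieve.
\begin{itemize}
\item We construct a single target on a $k$-dimensional subspace on which every design with $\eta_t\in[0,1]$ has error at least of order
\[
\min\Big\{1,\ \frac{\sqrt k}{T\log^7T}\Big\}.
\]
No regularity of the schedule and no relation among $\alpha_t$, $\eta_t$ and $\sigma_t$ is assumed. For $d=k$ the bound is attained on this target up to logarithmic factors.
\item We give an explicit design with error $O(1/(T\sqrt{\log T}))$ for every compactly supported target. It interrupts the deterministic sampler with short Langevin phases whose noise variance is slightly modulated. The same modulation cancels the first-order error for all targets.
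\end{itemize}
To our knowledge, these are the first lower bound on the convergence order of \eqref{eq:ddpm} that allows arbitrary schedules and variances, and the first $o(1/T)$ guarantee for \eqref{eq:ddpm} on general data.

\section{Problem set-up}\label{sec:setup}

\paragraph{Forward process and score functions.}
It is convenient to index the forward process by its noise level. Let $X\sim\pdata$ and $Z\sim\N(0,I_d)$ be independent. We write $q_\tau$ for the law or density of $X+\sqrt\tau Z$, and $s_\tau=\nabla\log q_\tau$ for its score. Thus $\partial_\tau q_\tau=\frac12\Delta q_\tau$. Scores are exact throughout.

\paragraph{The sampler.}
Divide $Y_t$ by $\sqrt{\overline\alpha_t}$ and number the steps in the order of execution. Then \eqref{eq:ddpm} becomes
\begin{equation}\label{eq:sampler}
x_{n+1}=x_n+h_n s_{\tau_n}(x_n)+\sqrt{\gamma_n}\,Z_n\quad(0\le n<T),\qquad x_0\sim\N(0,v_0I_d).
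\end{equation}
The parameters correspond through
\[
\tau_n=\frac{1-\overline\alpha_t}{\overline\alpha_t},\qquad h_n=\frac{\eta_t}{\overline\alpha_t},\qquad \gamma_n=\frac{\sigma_t^2}{\overline\alpha_t},\qquad v_0=1+\tau_0 .
\]
We compare the law $\pout$ of $x_T$ with $q_{\tau_\star}$, where $\tau_\star\in[0,1]$ is a prescribed final noise level. Early stopping in \citet{ly} corresponds to $\tau_\star$ polynomially small in $T$.

\paragraph{Admissible designs.}
A \emph{design} is a list of numbers $v_0\ge0$ and $(\tau_n,h_n,\gamma_n)_{n<T}$ with $\tau_n\ge\tau_\star$ and $\gamma_n\ge0$. It is \emph{admissible} if
\begin{equation}\label{eq:adm}
0\le h_n\le1+\tau_n\qquad\text{and}\qquad\tau_{n+1}\le\tau_n+\gamma_n .
\end{equation}
The first condition says that $\eta_t\in[0,1]$. For comparison, the usual choices have $\eta_t=O(\log T/T)$, and $\eta_t=1-\overline\alpha_t$ already moves the iterate all the way to the denoised estimate. The second condition is automatic in \eqref{eq:ddpm}, where the levels are nonincreasing. It also allows the level to rise when noise is injected.

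Admissible designs include both variances of \citet{ho}, the DDIM family \citep{ddim}, and data-dependent scalar variances and schedules \citep{bao,sabour}. They also include Langevin corrector steps of prescribed size obeying \eqref{eq:adm}, and the Euler version of the stochastic sampler of \citet{karras}. Multistep methods and state-dependent variances are not covered.

\paragraph{Notation.}
We write $\varphi_v$ for the density of $\N(0,vI)$, and $\mathsf T_m$ for the Chebyshev polynomial of degree $m$. The constants $c,C>0$ may change from line to line and are universal unless stated otherwise.

\section{Main results}

\subsection{A first-order barrier}

Our first theorem is proved in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:lower}
Let $T$ be sufficiently large, $0\le\tau_\star\le\log^{-2}T$, and $100\log^2T\le k\le d$. There is a target supported on a $k$-dimensional coordinate subspace of $\R^d$, with density $\prod_{i\le k}e^{-V_i(x_i)}$ there and $c\log^{-2}T\le V_i''\le1$, such that every admissible design with $T$ steps satisfies
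\[
\TV(\pout,q_{\tau_\star})\ge c\min\Big\{1,\frac{\sqrt k}{T\log^7T}\Big\}
\qquad\text{and}\qquad
W_2(\pout,q_{\tau_\star})\ge\frac{c\sqrt k}{T\log^8T}.
\]
The same bounds hold for all $1\le k\le d$ if the target may be chosen after the design.
\end{theorem}

In the main statement the target is fixed first. The bound therefore applies to coefficients that are learned from data, or optimized with full knowledge of $\pdata$. Like the example in \citet[Theorem 2]{ly}, the target has Gaussian tails rather than bounded support.

When $d=k$, Theorem 1 of \citet{jiao} applies to this target with smoothness parameter $L=1$, by log-concavity. It gives error $O(\sqrt k\log^2T/T)$ for $\eta_t=\sigma_t^2=1-\alpha_t$ under their schedule. So on this target, optimizing all the coefficients improves on a standard design by at most a polylogarithmic factor.

\subsection{Cancelling the first-order error}

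One might expect a bound of the form $c/T$ to hold for all designs on a fixed class of targets. The next theorem, proved in Appendix~\ref{app:upper}, shows that it fails for bounded data.

\begin{theorem}\label{thm:upper}
For every $T\ge2$ and $\tau_\star\in(0,1]$ there is an explicit admissible design, depending only on $T$ and $\tau_\star$, with the following property. For all $d$ and $R$ and every target supported in $\{x\in\R^d:\|x\|_2\le R\}$,
\[
\TV(\pout,q_{\tau_\star})\le\frac{C(d,R,\tau_\star)}{T\sqrt{\log T}}.
\]
\end{theorem}

This design has nonincreasing levels and $v_0=1+\tau_0$. It is thus an instance of \eqref{eq:ddpm}, with $\alpha_t=1$ or $\sigma_t=0$ in each step. The constant is very large, and we do not propose the design for practical use. It shows that the first-order error, which depends nonlinearly on the unknown target, can be removed by scalars that do not depend on the target at all.

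The two phenomena occur on one and the same class. Let $\mathcal S$ consist of the probability densities $\chi\varphi_\lambda$ on $\R$ with $\lambda\in[2,4]$, $\frac12\le\chi\le2$, and $\|\chi^{(j)}\|_\infty\le e^{j^2}$ for all $j\ge1$. The following is proved in Appendix~\ref{app:fixed}.

\begin{theorem}\label{thm:fixed}
Let $\tau_\star=0$. For all sufficiently large $T$,
\[
T^{-1-C/\log\log T}\ \le\ \inf_{\text{\rm admissible designs}}\ \sup_{\pdata\in\mathcal S}\TV(\pout,\pdata)\ \le\ \frac{C}{T\sqrt{\log T}}.
\]
\end{theorem}

\section{Analysis for arbitrary designs (Proof of Theorem~\ref{thm:lower})}\label{sec:analysis}

We work in dimension one until the last step. The argument runs as follows.
\begin{enumerate}
\item Take as targets Gaussians of variance $\lambda$ carrying a small sinusoidal perturbation.
\item Show that accuracy on these targets forces an approximate identity among the coefficients.
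\item Continue this identity analytically to $\lambda=\infty$.
\item Use convexity to show that no design with $T$ steps satisfies the limiting identity much more accurately than $1/T$.
\end{enumerate}
Throughout this section we subtract $\tau_\star$ from all levels. The output is then compared with $q_0$, the data sit at level $-\tau_\star$, and the design satisfies $\tau_n\ge0$ and $0\le h_n\le2+\tau_n$.

\subsection{Step 1: constructing test distributions}

For $\lambda\ge2$, a frequency $\omega>0$ and a small amplitude $\theta$, consider
\begin{equation}\label{eq:test}
q_\tau(x)=\varphi_{\lambda+\tau}(x)\Big[1+\theta e^{-\omega^2\kappa\tau/2}\sin(\omega\kappa x)\Big],\qquad\kappa=\frac{\lambda}{\lambda+\tau}.
\end{equation}
The perturbation equals $\theta e^{-\lambda\omega^2/2}\operatorname{Im}\varphi_{\lambda+\tau}(x-\ii\lambda\omega)$. Hence \eqref{eq:test} solves the heat equation for $\tau>-\lambda$, and it is the forward process of $\pdata=q_{-\tau_\star}$ whenever this function is positive.

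Let $\ell=\log T$, let $m$ be the smallest odd integer with $m\ge5\ell$, and let $z_j=\cos\frac{(2j-1)\pi}{2m}$ for $1\le j\le m$. One of these nodes is $0$. We keep some parameters free so as to reuse the argument for Theorem~\ref{thm:fixed}. With $\rho_0$ a sufficiently small universal constant, let
\[
\rho\in[1/\ell,\rho_0],\qquad B=\frac\ell\rho,\qquad\Lambda\in[2,\ell^3],\qquad\nu=\frac1{\sqrt{\Lambda B}},\qquad T^{-1/2}\le\overline\theta\le\frac1{100\Lambda B}.
\]
Let $\mathcal L\subseteq[2,\Lambda]$ be a set containing $\Lambda$. The \emph{test distributions} are given by \eqref{eq:test} with $\lambda\in\mathcal L$, with $\theta\in\{\overline\theta z_1,\dots,\overline\theta z_m\}$, and with $\omega$ equal to one of
\[
\omega_0=\rho^{-1/2},\qquad\omega_1=\sqrt B,\qquad\omega_2=\sqrt{(1+\nu)B}.
\]
Fix an admissible design, and define
\[
\varepsilon=\sup_{\text{test distributions}}\ \sup_{|\xi|\le\omega}\Big|\E e^{-\ii\xi x_T}-\int e^{-\ii\xi x}q_0(x)\,dx\Big|,
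\qquad
\varepsilon'=\frac{\varepsilon\,\ell\log\ell}{\overline\theta}+\frac1{T^2}.
\]
We want to bound $\varepsilon$ from below, so we may assume $\varepsilon\le1/T$. In particular $\varepsilon'=o(1)$.

\subsection{Step 2: computing the linear response}

When $\theta=0$ the sampler is linear and $x_n\sim\N(0,v_n)$ for some $v_n=v_n(\lambda)$. Put
\begin{equation}\label{eq:G}
\kappa_n=\frac\lambda{\lambda+\tau_n},\qquad
G_n=\prod_{j=n}^{T-1}\Big(1-\frac{h_j}{\lambda+\tau_j}\Big),\qquad
S_n=\sum_{j=n}^{T-1}\gamma_jG_{j+1}^2,\qquad
w_n=h_n\kappa_nG_{n+1}.
\end{equation}
Then $x_T$ is the sum of $G_nx_n$ and an independent $\N(0,S_n)$ variable, so
\begin{equation}\label{eq:var}
v_T=G_n^2v_n+S_n .
\end{equation}
Admissibility gives $0\le G_0\le\dots\le G_T=1$. Since $w_n=\lambda(G_{n+1}-G_n)$, we have $w_n\ge0$ and $\sum_nw_n\le\lambda$. The effect of step $n$ on the output at frequency $\xi$ is described by
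\begin{equation}\label{eq:H}
H_n(\xi)=\exp\Big(-\frac12\big[\omega^2\kappa_n\tau_n+\xi^2S_n+v_n(\xi G_n-\omega\kappa_n)^2\big]\Big).
\end{equation}

\begin{lemma}\label{lem:response}
For all $\lambda\in\mathcal L$, $\omega\in\{\omega_0,\omega_1,\omega_2\}$ and $0<\xi\le\omega$, we have $|v_T/\lambda-1|\le C\varepsilon$ and
\[
\Big|\xi\omega\sum_{n<T}w_n\big(H_n(\xi)+H_n(-\xi)\big)-e^{-\lambda(\xi-\omega)^2/2}+e^{-\lambda(\xi+\omega)^2/2}\Big|\le C\varepsilon'.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:response}.\end{proof}

A first-order Taylor expansion in $\theta$ would only give an error of order $\sqrt\varepsilon$. The proof avoids this loss by running the sampler with complex amplitudes.

\subsection{Step 3: continuing to infinite variance}

Define two sequences that do not depend on $\lambda$:
\[
E_n=\sum_{j\ge n}h_j,\qquad r_n=\tau_n+\sum_{j\ge n}\gamma_j .
\]
Both are nonincreasing by \eqref{eq:adm}. Hence
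\[
\mathcal I=\big\{n<T:\ r_n\le60\rho,\ E_n\le60\sqrt{\Lambda\rho}\big\}
\]
is a final segment of the steps, possibly empty. The next lemma says that only these steps matter at high frequency, and that accuracy forces their total length to be small.

\begin{lemma}\label{lem:local}
\emph{(a)} If $\lambda\in\mathcal L$, $\omega\in\{\omega_1,\omega_2\}$ and $n\notin\mathcal I$, then $H_n(B/\omega)\le T^{-3}$.

\noindent\emph{(b)} For all $n\in\mathcal I$ we have $E_n\le C\rho$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

We now regard the quantities in \eqref{eq:G} as rational functions of a complex variable $\zeta=1/\lambda$. For $n\in\mathcal I$ let
\[
a_n(\zeta)=\frac1\zeta\Big[1-\frac{\kappa_n(1-\zeta S_n)}{G_n}\Big],\qquad
b_n(\zeta)=\frac1\zeta\Big[\frac{\kappa_n^2(1-\zeta S_n)}{G_n^2}-\kappa_n\Big],
\]
and set
\begin{equation}\label{eq:F}
F_\omega(\zeta)=B\sum_{n\in\mathcal I}w_n(\zeta)\exp\Big(-Ba_n(\zeta)-\frac{\omega^2}2b_n(\zeta)\Big).
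\end{equation}

\begin{lemma}\label{lem:analytic}
Let $\omega\in\{\omega_1,\omega_2\}$. On the disc $|\zeta|\le c/\rho$, the function $F_\omega$ is analytic and $|F_\omega|\le T^{C}$. Moreover,
\[
|F_\omega(1/\lambda)-1|\le C\varepsilon'\qquad\text{for all }\lambda\in\mathcal L .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:analytic}.\end{proof}

\subsection{Step 4: an obstruction from convexity}

At $\zeta=0$, the schedule and the variances can be eliminated altogether.

\begin{lemma}\label{lem:convex}
We have $\displaystyle\max_{i\in\{1,2\}}|F_{\omega_i}(0)-1|\ge\frac{\nu}{2(T+1)}$.
\end{lemma}
\begin{proof}
Near $\zeta=0$ we have $\kappa_n=1-\zeta\tau_n+O(\zeta^2)$ and $G_n=1-\zeta E_n+O(\zeta^2)$. Therefore
\[
w_n(0)=h_n,\qquad a_n(0)=r_n-E_n,\qquad b_n(0)=2E_n-r_n .
\]
It follows that $F_\omega(0)=\Phi(\omega^2)$, where
\[
\Phi(y)=B\sum_{n\in\mathcal I}h_n\exp\Big(-B(r_n-E_n)-\frac y2(2E_n-r_n)\Big).
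\]
This function is convex because $h_n\ge0$. At $y=2B$ the terms $r_n$ cancel, and what remains is a lower Riemann sum for $\int_0^\infty Be^{-Bx}dx=1$. To quantify the deficit, put $e_n=e^{-BE_n/2}$, with $e_T=1$ and $e_{-1}=0$. Using $\log x\le x-1$ and then the Cauchy--Schwarz inequality,
\[
\Phi(2B)\le\sum_{n=0}^{T-1}2e_n^2\log\frac{e_{n+1}}{e_n}
\le\sum_{n=-1}^{T-1}2e_n(e_{n+1}-e_n)
=1-\sum_{n=-1}^{T-1}(e_{n+1}-e_n)^2\le1-\frac1{T+1}.
\]
Since $\omega_2^2=(1-\nu)\omega_1^2+\nu\cdot2B$, convexity gives
\[
\frac\nu{T+1}\le(1-\nu)\big(\Phi(\omega_1^2)-1\big)+\big(1-\Phi(\omega_2^2)\big).\qedhere
\]
\end{proof}

\subsection{Step 5: completing the proof}

Take $\mathcal L=\{4/(1+z_j):1\le j\le m\}$, whose largest element is $\Lambda\asymp\ell^2$. Let $\rho$ be a small universal constant and $\overline\theta=1/(100\Lambda B)$. Then $B\asymp\ell$, $\nu\asymp\ell^{-3/2}$ and $\overline\theta\asymp\ell^{-3}$.

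We first check that the test distributions have the stated form. Since $\tau_\star\le\ell^{-2}$, each $q_{-\tau_\star}$ equals $\varphi_u(x)(1+a\sin(bx))$ with $u=\lambda-\tau_\star$, $|a|\le2\overline\theta$ and $b^2\le3B$. The second derivative of $\log(1+a\sin(bx))$ is at most $2|a|b^2\le1/(3u)$ in absolute value. Hence $q_{-\tau_\star}=e^{-V}$ with $c\ell^{-2}\le V''\le1$.

Next, apply Lemma~\ref{lem:interp} to $z\mapsto F_{\omega_i}((1+z)/4)-1$ at the point $z=-1$. By Lemma~\ref{lem:analytic}, this function is analytic and bounded by $T^C$ on a disc of radius $c/\rho$, where $c$ and $C$ do not depend on $\rho$. For small enough $\rho$ we have $T^C(\rho/c)^m\le T^{-2}$, and so $|F_{\omega_i}(0)-1|\le C\varepsilon'\log\ell$. Comparing with Lemma~\ref{lem:convex} yields
\begin{equation}\label{eq:oned}
\varepsilon\ge\frac{c}{T\ell^{11/2}\log^2\ell}.
\end{equation}
The functions $e^{-\ii\xi x}$ in the definition of $\varepsilon$ are bounded by $1$ and are $C\sqrt\ell$-Lipschitz. Thus every admissible design has, on some test distribution,
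\[
\TV(\pout,q_0)\ge\frac c{T\ell^6}\qquad\text{and}\qquad W_2(\pout,q_0)\ge\frac c{T\ell^7}.
\]

There are at most $3m^2\le100\ell^2$ test distributions, and they do not depend on the design. Let $\pdata$ be a product of $k$ of them, each used at least $k/(200\ell^2)$ times, followed by $d-k$ zero coordinates. The score of a product acts coordinatewise, so $\pout$ is the product of the one-dimensional outputs. The total variation bound now follows from Lemma~\ref{lem:tensor}. The Wasserstein bound follows because $W_2^2$ is additive over products. If the target may depend on the design, use $k$ copies of the worst test distribution. This proves Theorem~\ref{thm:lower}.

\section{Discussion}

Coefficient design can remove the ambient dimension from the error of the DDPM sampler, and it can cancel the term of order $1/T$. Within the admissible range, it cannot change the exponent of $T$.

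Several questions remain. First, our lower bound grows like $\sqrt k$, while the upper bound for general data of intrinsic dimension $k$ grows like $k$. We do not determine the best dependence on $k$ over all designs for such data. Second, the proof uses $\eta_t\ge0$ for positivity and convexity, and $\eta_t\le1$ to control complex trajectories. It does not cover negative or longer steps. Third, the subpolynomial gap in Theorem~\ref{thm:fixed} is open. Finally, Theorem~\ref{thm:upper} uses exact scores, and we make no claim about its stability under score estimation error.

\appendix

\section{Proof of auxiliary lemmas for the lower bound}

\subsection{Proof of Lemma~\ref{lem:response}}\label{app:response}

The test distribution with $\theta=0$, evaluated at $\xi=\lambda^{-1/2}$, gives $|e^{-v_T/(2\lambda)}-e^{-1/2}|\le\varepsilon$. This proves the first claim.

Write $A_n=e^{-\omega^2\kappa_n\tau_n/2}\le1$. The score of \eqref{eq:test} is
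\[
s_{\tau_n}(x)=\frac{-x+\Psi_n(x)}{\lambda+\tau_n},\qquad
\Psi_n(x)=\frac{\theta A_n\lambda\omega\cos(\omega\kappa_nx)}{1+\theta A_n\sin(\omega\kappa_nx)}.
\]
Run \eqref{eq:sampler} with this formula for complex $\theta$ with $|\theta|\le2\overline\theta$, and note that $2\overline\theta<1/(4\lambda\omega^2)$. Let $x_n^0$ be the real trajectory with $\theta=0$ and the same noise, and let $y_n=x_n-x_n^0$. Then $y_0=0$ and
\begin{equation}\label{eq:y}
y_{n+1}=\Big(1-\frac{h_n}{\lambda+\tau_n}\Big)y_n+\frac{h_n}{\lambda+\tau_n}\Psi_n(x_n^0+y_n).
\end{equation}
If $|y_n|\le1/\omega$, then the sine and cosine in $\Psi_n$ have modulus at most $\cosh1<2$, so $|\Psi_n|\le4|\theta|\lambda\omega\le1/\omega$. As \eqref{eq:y} is a convex combination, induction gives $|y_n|\le1/\omega$ for all $n$.

Consequently $\theta\mapsto\E e^{-\ii\xi x_T}$ is analytic and bounded by $e$ on $|\theta|\le2\overline\theta$. The Fourier transform of $q_0$ is
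\[
e^{-\lambda\xi^2/2}+\frac\theta{2\ii}\big(e^{-\lambda(\xi-\omega)^2/2}-e^{-\lambda(\xi+\omega)^2/2}\big).
\]
The two functions differ by at most $\varepsilon$ at each $\overline\theta z_j$. By Lemma~\ref{lem:interp} with $R=2$, their derivatives at $\theta=0$ differ by at most $Cm(\log m)(\varepsilon+2^{-m})/\overline\theta\le C\varepsilon'$.

It remains to compute the derivative for the sampler. From \eqref{eq:y},
\[
\partial_\theta x_T\big|_{\theta=0}=\omega\sum_nw_nA_n\cos(\omega\kappa_nx_n^0).
\]
Since $x_T^0-G_nx_n^0\sim\N(0,S_n)$ is independent of $x_n^0$, we obtain
\[
\partial_\theta\E e^{-\ii\xi x_T}\big|_{\theta=0}=\frac{\xi\omega}{2\ii}\sum_nw_n\big(H_n(\xi)+H_n(-\xi)\big).
\]
Comparing the two derivatives completes the proof.

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

(a) Let $\xi=B/\omega$, so that $B/2\le\xi^2\le B\le\omega^2$. Suppose that $H_n(\xi)>T^{-3}$. We show that $n\in\mathcal I$.

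Each of the three terms in the bracket in \eqref{eq:H} is less than $6\ell$. Since $\kappa_n\tau_n\ge\frac12\min\{\lambda,\tau_n\}$, the first two terms give $\tau_n\le12\rho$ and $S_n\le12\rho$. By \eqref{eq:var} and Lemma~\ref{lem:response}, $v_n\ge v_T-S_n\ge\lambda/2$. The third term then gives $\xi G_n\ge\omega\kappa_n-\sqrt{12\ell/\lambda}$. As $\omega\ge\xi$,
\[
1-G_n\le\frac{\tau_n}\lambda+\sqrt{\frac{24\rho}\lambda}\le6\sqrt{\frac\rho\lambda}\le\frac12 .
\]
Hence $\sum_{j\ge n}\gamma_j\le4S_n$, and so $r_n\le60\rho$. For $j\ge n$ we have $\tau_j\le r_j\le r_n\le\lambda$. Therefore
\[
E_n\le2\lambda\sum_{j\ge n}\frac{h_j}{\lambda+\tau_j}\le2\lambda\log\frac1{G_n}\le4\lambda(1-G_n)\le24\sqrt{\Lambda\rho}.
\]

(b) Take $\lambda=\Lambda$ and $\xi=\omega=\omega_0$. For $n\in\mathcal I$,
\[
1-G_n\le\frac{E_n}\Lambda\le60\sqrt{\frac\rho\Lambda},\qquad1-\kappa_n\le\frac{60\rho}\Lambda,\qquad\kappa_n\tau_n+S_n\le60\rho .
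\]
In particular $G_n,\kappa_n\ge\frac12$, so $w_n\ge h_n/4$ and $v_n\le4v_T\le8\Lambda$. Since $\omega_0^2=1/\rho$, the bracket in \eqref{eq:H} is bounded by a universal constant, and thus $H_n(\omega_0)\ge c$. All terms of the sum in Lemma~\ref{lem:response} are nonnegative, so
\[
\frac c\rho\sum_{n\in\mathcal I}h_n\le1+C\varepsilon'\le2 .
\]
This proves the claim because $\mathcal I$ is a final segment.

\subsection{Proof of Lemma~\ref{lem:analytic}}\label{app:analytic}

For $n\in\mathcal I$, the quantities in \eqref{eq:G} involve only steps in $\mathcal I$. By Lemma~\ref{lem:local}(b), these steps satisfy $\max_j\tau_j+\sum_jh_j+\sum_j\gamma_j\le C\rho$. Hence, for $|\zeta|\le c/\rho$,
\[
\kappa_n=\frac1{1+\zeta\tau_n}=1+O(\rho|\zeta|),\qquad
G_n=\prod_{j\ge n}(1-\zeta h_j\kappa_j)=1+O(\rho|\zeta|),\qquad S_n=O(\rho),
\]
and $|G_n|\ge\frac12$. It follows that $a_n$ and $b_n$ have removable singularities at $0$ and are $O(\rho)$ on this disc. Since $B\rho=\ell$, we get $|F_\omega|\le C\ell e^{C\ell}\le T^{C'}$. The disc contains $[0,\frac12]$ when $\rho_0$ is small.

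Now fix $\lambda\in\mathcal L$ and apply Lemma~\ref{lem:response} with $\xi=B/\omega$. By \eqref{eq:var}, $H_n(-\xi)\le e^{-\xi^2v_T/2}\le T^{-3}$. Also $e^{-\lambda(\xi+\omega)^2/2}\le T^{-3}$ and $B\sum_nw_n\le B\Lambda\le T$. The choice of $\nu$ ensures that $\lambda(\xi-\omega)^2\le\Lambda\nu^2B=1$. Together with Lemma~\ref{lem:local}(a), these facts give
\begin{equation}\label{eq:almost}
\Big|B\sum_{n\in\mathcal I}w_nH_n(\xi)e^{\lambda(\xi-\omega)^2/2}-1\Big|\le C\varepsilon'.
\end{equation}
Let $\widetilde v_n=(\lambda-S_n)/G_n^2$. For $n\in\mathcal I$ we have $|v_n-\widetilde v_n|=|v_T-\lambda|/G_n^2\le C\varepsilon\Lambda$. Replacing $v_n$ by $\widetilde v_n$ therefore multiplies each nonnegative term of \eqref{eq:almost} by $1+O(\varepsilon\Lambda B)=1+O(\varepsilon')$, and the estimate persists. Finally, using $\kappa_n\tau_n=\lambda(1-\kappa_n)$,
\begin{align*}
&\omega^2\kappa_n\tau_n+\xi^2S_n+\widetilde v_n(\xi G_n-\omega\kappa_n)^2-\lambda(\xi-\omega)^2\\
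&\qquad=2\xi\omega(\lambda-\widetilde v_nG_n\kappa_n)+\omega^2(\widetilde v_n\kappa_n^2-\lambda\kappa_n)
=2Ba_n+\omega^2b_n .
\end{align*}
After the replacement, the sum in \eqref{eq:almost} is thus exactly $F_\omega(1/\lambda)$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We treat two cases together: targets supported in the ball of radius $R$ with $\tau_\star\in(0,1]$, and targets in $\mathcal S$ with $\tau_\star=0$. In this appendix, constants may depend on $(d,R,\tau_\star)$ but not otherwise on the target. We may assume that $T$ is large in terms of them. Error terms for densities are measured in $L^1(\R^d)$.

We expand the global error in the manner of \citet{talay}. We then cancel its leading term by one control for all targets, in the spirit of ensemble control \citep{khaneja}. The control is built from Chebyshev extrapolation \citep{golub}.

\subsection{Preliminaries}

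Let $\overline q_\tau$ be the density of $(X+\sqrt\tau Z)/\sqrt{1+\tau}$, and let $\widehat x_\varsigma(y)=\E[X\mid\varsigma X+Z=y]$. The following hold uniformly over $\tau\ge\tau_\star$ and $\varsigma\in[0,1]$.
\begin{enumerate}
\item[(P1)] We have $\overline q_\tau(x)\le Ce^{-\|x\|^2/C}$. The value and gradient of $\log\overline q_\tau$ at $0$ are bounded, and each higher derivative is bounded on $\R^d$.
\item[(P2)] The Poincar\'e constant of $\overline q_\tau$ is bounded.
\item[(P3)] The vector $\widehat x_\varsigma(0)$ is bounded, and each derivative of $\widehat x_\varsigma$ is bounded on $\R^d$.
\end{enumerate}
For bounded support,
\[
\overline q_\tau(x)=\varphi_{\tau/(1+\tau)}(x)\,\E\exp\Big(\frac{\sqrt{1+\tau}}\tau x^\top X-\frac{\|X\|^2}{2\tau}\Big).
\]
The derivatives of the logarithm of the expectation, and those of $\widehat x_\varsigma$, are cumulants of bounded vectors. This gives (P1) and (P3). Property (P2) holds because $q_\tau$ has Poincar\'e constant at most $\tau e^{4R^2/\tau}$ \citep{bardet}.

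For $\chi\varphi_\lambda\in\mathcal S$, put $\kappa=\lambda/(\lambda+\tau)$ and $v=\lambda/(1+\lambda\varsigma^2)$. Then
\[
q_\tau(x)=\varphi_{\lambda+\tau}(x)\,(\chi*\varphi_{\kappa\tau})(\kappa x),\qquad
\widehat x_\varsigma(y)=v\varsigma y+v\big(\log(\chi*\varphi_v)\big)'(v\varsigma y).
\]
This gives (P1) and (P3). Property (P2) holds because $q_\tau$ is within a factor $2$ of a Gaussian density \citep{holley}.

Fix the parameters
\[
I=\lceil\log_2\log T\rceil,\qquad J=\Big\lfloor\Big(\frac{\log T}{20}\Big)^{1/3}\Big\rfloor,\qquad\delta=J^{-2},
\]
and let $1/h$ be the largest multiple of $2J^5$ not exceeding $T/(7I)$. The sampler consists of an initial stage followed by $I$ blocks. Markov kernels contract $L^1$, so it suffices to bound the error of each stage when it starts from the correct law.

\subsection{Step 1: the initial stage}

Define $\overline\tau$ by $1+\overline\tau=2^I(1+\tau_\star)$. Divide $[T^{-2},\overline\tau^{-1/2}]$ into $\lfloor T/2\rfloor$ equal intervals with endpoints $\varsigma_0<\varsigma_1<\cdots$. Use the DDIM steps
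\[
\tau_n=\varsigma_n^{-2},\qquad h_n=(1-\varsigma_n/\varsigma_{n+1})\tau_n,\qquad\gamma_n=0,
\]
with $v_0=1+\tau_0$. By Tweedie's formula, $y_n=\varsigma_nx_n$ satisfies $y_{n+1}=y_n+(\varsigma_{n+1}-\varsigma_n)\widehat x_{\varsigma_n}(y_n)$.

The density $\mu_\varsigma$ of $\varsigma X+Z$ obeys $\partial_\varsigma\mu_\varsigma=-\nabla\cdot(\mu_\varsigma\widehat x_\varsigma)$ and $\|\partial_\varsigma^2\mu_\varsigma\|_1\le C\E\|X\|^2$. By Lemma~\ref{lem:taylor}, (P1) and (P3), each step contributes an error $O((\varsigma_{n+1}-\varsigma_n)^2)$. The initialization error is $O(\varsigma_0)$. This stage therefore produces $q_{\overline\tau}$ with error
\begin{equation}\label{eq:top}
O\Big(\frac1{T\overline\tau}+\frac1{T^2}\Big)=O\Big(\frac1{T\log T}\Big).
\end{equation}

\subsection{Step 2: the error of one block}

Each block halves $1+\tau$. Rescale space by the square root of the final value of $1+\tau$ in the block, and shift the level. The task is then to go from $q_1$ to $q_0$ along a heat flow $(q_\tau)_{0\le\tau\le1}$ that satisfies (P1) and (P2).

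All steps have $h_n=h$, and they are of two types.
\begin{itemize}
\item A \emph{flow step} has $\gamma_n=0$ and $\tau_{n+1}=\tau_n-2h$. We set $c_n=0$ for such steps.
\item A \emph{Langevin step} has $\gamma_n=2h+2h^2c_n$ and $\tau_{n+1}=\tau_n$.
\end{itemize}
The controls $c_n$ will be chosen in Step 4. Until then they are arbitrary numbers with $|c_n|\le K\coloneqq T^{1/10}$, so that $Kh\le\frac12$.

We say that $N$ consecutive steps have duration $Nh$, and we call a run of Langevin steps a \emph{pause}. The block consists of $1/\delta$ identical \emph{cells}, each made of the following six runs.
\begin{center}
\begin{tabular}{l|cccccc}
run&pause 1&flow&pause 2&flow&pause 3&flow\\\hline
duration&$\delta$&$\delta^2$&$\delta$&$\delta^2$&$\delta$&$\delta/2-2\delta^2$
\end{tabular}
\end{center}
A cell has duration $7\delta/2$ and lowers the level by $\delta$.

At each level, with $q=q_\tau$ and $s=s_\tau$, define the operators and functions
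\[
L=\Delta+s\cdot\nabla,\qquad D=2\partial_\tau-s\cdot\nabla,\qquad f=\log q-\int q\log q,\qquad\psi=Lf,\qquad g=Df .
\]
Then $\psi=\Delta q/q=\nabla\cdot s+\|s\|^2$, and $g$ differs from $\nabla\cdot s$ by a function of $\tau$ alone.

Let $\mathsf U_n$ be the action on signed densities of steps $n,n+1,\dots$ up to the end of the block. For a function $\phi$ of $(\tau,x)$, write
\[
[\phi]_n=\mathsf U_n(q_{\tau_n}\phi_{\tau_n}).
\]
This is the effect on the output of perturbing the density by $q\phi$ just before step $n$.

\begin{lemma}\label{lem:calculus}
For $\phi\in\{f,\psi,g,L\psi,Lg\}$,
\begin{equation}\label{eq:calculus}
[\phi]_n-[\phi]_{n+1}=O(Kh^2)+\begin{cases}h[L\phi]_{n+1}&\text{in a Langevin step},\\h[D\phi]_{n+1}&\text{in a flow step}.\end{cases}
\end{equation}
In particular, $[\phi]_n-[\phi]_{n'}=O(h|n-n'|)$. Moreover,
\begin{equation}\label{eq:global}
\mathsf U_0q_1-q_0=h^2\sum_n\Big(c_n[\psi]_{n+1}-\frac14[L\psi+Lg]_{n+1}\Big)+O(Kh^2).
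\end{equation}
\end{lemma}
\begin{proof}
By (P1) and the identity $2\partial_\tau\log q=\psi$, each function $q\phi$ and its derivatives in $\tau$ are bounded in the Schwartz space. Lemma~\ref{lem:taylor} shows that a Langevin step sends $q\phi$ to
\[
q\phi+h\big(\Delta(q\phi)-\nabla\cdot(q\phi s)\big)+O(Kh^2)=q\phi+h\,qL\phi+O(Kh^2).
\]
A flow step sends it to $q\phi-h(\phi\Delta q+q\,s\cdot\nabla\phi)+O(h^2)$, whereas
\[
(q\phi)_{\tau-2h}=q\phi-h(\phi\Delta q+2q\,\partial_\tau\phi)+O(h^2).
\]
The difference is $h\,qD\phi+O(h^2)$. Applying $\mathsf U_{n+1}$ proves \eqref{eq:calculus}.

For \eqref{eq:global}, note that $\nabla\cdot(q\,s\otimes s)=(\Delta q)s+\frac12q\nabla\|s\|^2$ and $\nabla\Delta q=(\Delta q)s+q\nabla\psi$. The difference of these two fields is $-\frac12q\nabla(\psi+g)$. Since $\nabla\cdot(q\nabla\phi)=qL\phi$, Lemma~\ref{lem:taylor} gives
\[
(\mathrm{id}+hs)_\#q=q-h\Delta q+\frac{h^2}2\Delta^2q-\frac{h^2}4qL(\psi+g)+O(h^3).
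\]
The first three terms are the Taylor expansion of $q_{\tau-2h}$. Adding the noise, we find that a step of either type sends $q_{\tau_n}$ to
\[
q_{\tau_{n+1}}+h^2q\Big(c_n\psi-\frac14L(\psi+g)\Big)+O(Kh^3).
\]
Apply $\mathsf U_{n+1}$ and sum over the $7/(2h)$ steps.
\end{proof}

The controls act in \eqref{eq:global} only through $\psi=Lf$. The term $L\psi$ can be obtained from it by a finite difference. The term $Lg=LDf$ is harder, because we must first recover $f$ from $Lf$.

\subsection{Step 3: inverting the generator within a pause}

Let $M=J^3$ and $u=\delta/M=J^{-5}$. Define
\[
P(y)=\frac{\mathsf T_M\big((1+J^{-11/2})y\big)}{\mathsf T_M(1+J^{-11/2})}=\sum_{j=0}^MP_jy^j .
\]
The coefficients of $\mathsf T_M$ have absolute sum at most $(1+\sqrt2)^M$, and $\mathsf T_M(1+x)\ge\frac12(1+\sqrt{2x})^M$ for $x\ge0$. Hence
\begin{equation}\label{eq:P}
P(1)=1,\qquad\sum_j|P_j|\le3^M\le T^{0.06},\qquad|P(y)|\le2e^{-J^{1/4}}\ \text{ for }0\le y\le(1+J^{-11/2})^{-1}.
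\end{equation}
For a pause consisting of the steps $a\le n<b$, put $n_j=b-ju/h$ for $0\le j\le M$, and define
\[
\pi_n=-\sum_{j:\,n_j\le n}P_j .
\]
These numbers do not depend on the target.

\begin{lemma}\label{lem:pause}
For every pause $a\le n<b$,
\[
h\sum_{n=a}^{b-1}\pi_n[\psi]_{n+1}=[f]_b+O(\delta^4),\qquad h\sum_{n=a}^{b-1}(\pi_n+1)[\psi]_{n+1}=[f]_a+O(\delta^4).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:calculus}, $h\sum_{n=n_j}^{b-1}[\psi]_{n+1}=[f]_{n_j}-[f]_b+O(Kh)$. The case $j=M$ shows that the second claim follows from the first. Summing against $-P_j$ and using $P(1)=1$ gives
\begin{equation}\label{eq:pausesum}
h\sum_{n=a}^{b-1}\pi_n[\psi]_{n+1}=[f]_b-\sum_jP_j[f]_{n_j}+O(3^MKh).
\end{equation}

We compare the steps from $n_j$ to $b$ with the diffusion $dx=s(x)\,dt+\sqrt2\,dW$, run for time $ju\le1$ from the same point $x$. By the chain rule, removing the controls costs $O(h^{-1}(Kh)^2)$ in KL divergence. Since $s$ is Lipschitz, Girsanov's theorem bounds the KL divergence of the resulting Euler scheme from the diffusion by $O((1+\|x\|^2)h)$, as in \citet{dalalyan}. By Pinsker's inequality, the two kernels differ by $O((K+\|x\|)\sqrt h)$ in total variation.

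The diffusion is reversible with respect to $q$ and has generator $L$, so it sends $qf$ to $q\,e^{juL}f$. Therefore
\[
\sum_jP_j[f]_{n_j}=\mathsf U_b\big(q\,P(e^{uL})f\big)+O(3^MK\sqrt h).
\]
By (P2), the spectrum of $e^{uL}$ on mean-zero functions in $L^2(q)$ lies in $[0,e^{-u/C}]$. For large $J$ this is contained in the interval in \eqref{eq:P}. As $f$ has mean zero,
\[
\|q\,P(e^{uL})f\|_1\le\|P(e^{uL})f\|_{L^2(q)}\le Ce^{-J^{1/4}}=O(\delta^4).
\]
The remaining errors, including the one in \eqref{eq:pausesum}, are $O(T^{-1/4})$.
\end{proof}

\subsection{Step 4: choosing the controls}

In every cell, take
\begin{equation}\label{eq:control}
c_n=\frac78\times\begin{cases}
\delta^{-2}\pi_n&\text{in pause 1},\\
-\delta^{-2}(2\pi_n+1)+4/\delta&\text{in the first half of pause 2},\\
-\delta^{-2}(2\pi_n+1)-4/\delta&\text{in the second half of pause 2},\\
\delta^{-2}(\pi_n+1)&\text{in pause 3}.
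\end{cases}
\end{equation}
By \eqref{eq:P}, $|c_n|\le K$, so the preceding estimates apply. Below we absorb errors that are polynomially small in $T$ into powers of $\delta$.

Let pause $i$ consist of the steps $a_i\le n<b_i$. Applying \eqref{eq:calculus} to the two short flows and to pause 2 gives
\begin{align*}
[f]_{b_1}-[f]_{a_2}&=\delta^2[g]_{a_2}+O(\delta^4),\\
[f]_{b_2}-[f]_{a_3}&=\delta^2[g]_{b_2}+O(\delta^4),\\
[g]_{a_2}-[g]_{b_2}&=\delta[Lg]_{a_2}+O(\delta^2).
\end{align*}
By Lemma~\ref{lem:pause}, the terms of \eqref{eq:control} that contain $\delta^{-2}$ contribute to $h\sum_nc_n[\psi]_{n+1}$ the amount
\[
\frac7{8\delta^2}\big([f]_{b_1}-[f]_{a_2}-[f]_{b_2}+[f]_{a_3}\big)+O(\delta^2)=\frac78\delta[Lg]_{a_2}+O(\delta^2).
\]
Within pause 2, two values of $[\psi]$ a duration $\delta/2$ apart differ by $\frac\delta2[L\psi]_{a_2}+O(\delta^2)$. So the terms $\pm4/\delta$ contribute $\frac78\delta[L\psi]_{a_2}+O(\delta^2)$. On the other hand, the cell has duration $7\delta/2$, and hence
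\[
\frac h4\sum_{n\text{ in the cell}}[L\psi+Lg]_{n+1}=\frac78\delta[L\psi+Lg]_{a_2}+O(\delta^2).
\]
The leading terms cancel in \eqref{eq:global}. Each cell contributes $O(h\delta^2)$, so the block has error $O(h\delta)$.

The $I$ blocks use $7I/(2h)\le T/2$ steps, and we fill any unused steps with $h_n=\gamma_n=0$. After undoing the rescaling, the levels are nonincreasing and $h_n\le1+\tau_n$, so the design is admissible. Adding \eqref{eq:top}, the total error is
\[
O\Big(Ih\delta+\frac1{T\log T}\Big)=O\Big(\frac{(\log\log T)^2}{T\log^{2/3}T}\Big)=O\Big(\frac1{T\sqrt{\log T}}\Big).
\]

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

The upper bound was proved in Appendix~\ref{app:upper}. For the lower bound, use Steps 1--4 of Section~\ref{sec:analysis} with
\[
\rho=1/\ell,\qquad\Lambda=4,\qquad\mathcal L=[2,4],\qquad\overline\theta=e^{-(\log\ell)^2}.
\]
All three frequencies are at most $2\ell$, and $j\log(2\ell)-j^2\le\frac14\log^2(2\ell)\le(\log\ell)^2$ for every $j$. Thus $\overline\theta\omega^j\le e^{j^2}$, and the test distributions belong to $\mathcal S$.

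By Lemma~\ref{lem:analytic}, $F_{\omega_i}-1$ is analytic and bounded by $T^C$ on $|\zeta|\le c\ell$. Its Taylor polynomial of some degree $N=O(\ell/\log\ell)$ therefore approximates it within $T^{-2}$ on $[0,\frac12]$. This polynomial is $O(\varepsilon')$ on $[\frac14,\frac12]$. By Chebyshev's extremal inequality, its modulus at $0$ is at most $\mathsf T_N(3)\le6^N$ times its maximum modulus on that interval. Lemma~\ref{lem:convex}, with $\nu=1/(2\ell)$, now gives
\[
\frac1{4\ell(T+1)}\le C\,6^N\Big(\varepsilon\,e^{(\log\ell)^2}\ell\log\ell+\frac1{T^2}\Big).
\]
Hence $\varepsilon\ge T^{-1-C/\log\log T}$. The claim follows because $\varepsilon\le2\sup_{\mathcal S}\TV(\pout,\pdata)$.

\section{Technical lemmas}

\begin{lemma}\label{lem:interp}
Let $F$ be analytic with $|F|\le A$ on $|z|\le R$, where $R\ge2$. Let $m\ge2$, let $z_j=\cos\frac{(2j-1)\pi}{2m}$, and put $b=\max_j|F(z_j)|+2AR^{-m}$. Then
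\[
\sup_{[-1,1]}|F|\le(2+\log m)\,b\qquad\text{and}\qquad|F'(0)|\le m(2+\log m)\,b .
\]
\end{lemma}
\begin{proof}
The Taylor polynomial $Q$ of degree $m-1$ is within $2AR^{-m}$ of $F$ on $[-1,1]$, and $Q'(0)=F'(0)$. The Chebyshev nodes have Lebesgue constant at most $1+\frac2\pi\log m$. Bernstein's inequality gives $|Q'(0)|\le m\sup_{[-1,1]}|Q|$. See \citet{rivlin} for both facts.
\end{proof}

\begin{lemma}\label{lem:tensor}
For probability measures $P,Q$ and $N\ge1$, we have $\TV(P^{\otimes N},Q^{\otimes N})\ge c\min\{1,\sqrt N\,\TV(P,Q)\}$.
\end{lemma}
\begin{proof}
Choose $A$ with $P(A)-Q(A)=\TV(P,Q)$. Turn each sample $x$ into a bit with mean $\frac12+\frac12(\mathbf 1_A(x)-Q(A))$. The bits have mean $\frac12$ under $Q$ and $\frac12+\frac12\TV(P,Q)$ under $P$. Discarding one sample if necessary, assume $N=2j+1$. The derivative of $p\mapsto\mathbb P(\mathrm{Bin}(N,p)>j)$ is $N\binom{2j}jp^j(1-p)^j$. It is nonnegative, and is at least $c\sqrt N$ when $|p-\frac12|\le1/(4\sqrt N)$. Integrating proves the claim.
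\end{proof}

\begin{lemma}\label{lem:taylor}
Let $\mu$ be a Schwartz function, and let $b$ be a vector field each of whose derivatives is bounded. For $j\in\{2,3\}$ and $0\le h\le\min\{1,1/(2\|\nabla b\|_\infty)\}$, we have in $L^1$
\[
(\mathrm{id}+hb)_\#\mu=\sum_{i<j}\frac{(-h)^i}{i!}\nabla^i\cdot(\mu\,b^{\otimes i})+O(h^j),\qquad
\mu*\varphi_{2h}=\sum_{i<j}\frac{h^i}{i!}\Delta^i\mu+O(h^j).
\]
The constants depend only on $d$, on $\|b(0)\|$, and on finitely many Schwartz seminorms of $\mu$ and derivative bounds of $b$.
\end{lemma}
\begin{proof}
Testing against smooth functions gives
\[
\partial_h^i\big[(\mathrm{id}+hb)_\#\mu\big]=(-1)^i\,\nabla^i\cdot\big[(\mathrm{id}+hb)_\#(\mu\,b^{\otimes i})\big].
\]
The map $\mathrm{id}+hb$ is a diffeomorphism whose inverse has bounded derivatives, so the right side is bounded in $L^1$. Likewise, $\partial_h^i(\mu*\varphi_{2h})=(\Delta^i\mu)*\varphi_{2h}$ is bounded in $L^1$. Both claims follow from Taylor's formula.
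\end{proof}

\end{document}
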